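# When Is Explicit Knowledge Finitely Axiomatizable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Rêgo axiomatized explicit knowledge for partitional awareness structures in which agents know what they are aware of. They remarked that no axiomatization in the same language was apparent for non-partitional structures. We determine how far their result extends. Their framework contains fourteen classes of structures in which awareness is generated by primitive propositions. For any number of agents, exactly eleven have a finite axiomatization by schemes and schematic rules that preserve validity in each structure. The exceptions are the transitive, the reflexive and transitive, and the Euclidean structures, when agents need not know what they are aware of. The two transitive classes become finitely axiomatizable with rules that preserve only validity in the whole class, although in the reflexive case our rules use a fresh primitive proposition. The Euclidean class has no finite axiomatization by any schemes and rules without side conditions.

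## 1 Introduction

An agent who has never thought about a concept does not know anything about it, even if her information settles the matter. Fagin and Halpern [1988] modeled this by separating *implicit* knowledge, which is truth in all the states considered possible, from *explicit* knowledge, which also requires awareness. The models developed in economics by Modica and Rustichini [1999] and by Heifetz, Meier, and Schipper [2006, 2008] (HMS below) have only one kind of knowledge. Halpern [2001] and Halpern and Rêgo [2005] (HR below) showed that it corresponds to explicit knowledge. The common ground of the two traditions is therefore the language whose only modalities are those of explicit knowledge.

HR classify awareness structures by whether the possibility correspondences are reflexive, transitive, or Euclidean, and by whether agents know what they are aware of. This gives fourteen classes. They axiomatize explicit knowledge for one of them, the partitional structures in which agents know what they are aware of. Outside the partitional case they see no obvious axiomatization in this language, and they suggest that there may be no interesting axioms to find. Their correspondence with HMS structures also has a gap: once transitivity or the Euclidean property is imposed, it assumes that agents know what they are aware of.

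The closest later work is that of van Ditmarsch, French, Velázquez-Quesada, and Wáng [2013, 2018]. They note that awareness of $\varphi$ can be defined as explicit knowledge of $\varphi\vee\neg\varphi$. They axiomatize explicit knowledge for unrestricted structures, and also treat partitional structures with awareness introspection. Belardinelli and Rendsvig [2021] and Belardinelli and Schipper [2023] give further equivalences between the models. To our knowledge, it has not been shown for any of the fourteen classes that a finite axiomatization is impossible.

We show that eleven of the classes have finite axiomatizations of the familiar kind, and that the other three do not. In these three, agents need not know what they are aware of. Call an inference rule *standard* if, like modus ponens, it preserves validity in each individual structure. The following results hold for any number of agents.

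- For transitive structures, with or without reflexivity, and for every $m\ge2$, there is a valid formula with $m$ primitive propositions that cannot be proved from valid schemes and standard rules with fewer than $m$ variables.
- Transitive structures nevertheless have a finite axiomatization, using two three-variable rules per agent that preserve validity in the class as a whole. Similar rules with a fresh primitive proposition work in the reflexive case.
- For Euclidean structures, no sound and complete system of schemes and schematic rules has a bound on the number of variables, whether or not its rules are standard.

The lower bounds concern rules without side conditions. They are not caused by undecidability, since all three logics embed in the corresponding ordinary modal logics. The first one also shows that HR's correspondence cannot be extended to all reflexive and transitive awareness structures by imposing finitely many schemes on HMS structures.

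Several of our tools have precedents. Building a counterexample that looks legitimate to any small set of variables is the method of Monk [1964] and of Maksimova, Skvortsov, and Shehtman [1979]. Adding a new root to a structure, and substitutions that change truth values only on a definable set, are standard in the theory of admissible rules [Rybakov 1997; Ghilardi 2000]. Rules with a fresh proposition go back to Gabbay [1981]. Our Euclidean example exploits the gap between local and global consistency of projections, familiar from database theory [Beeri, Fagin, Maier, and Yannakakis 1983].

Section 2 fixes the definitions, and Section 3 treats the eleven well-behaved classes. Sections 4 and 5 contain the transitive and Euclidean results. Section 6 states what remains open. The proofs are in the appendix.

## 2 Background

### 2.1 Awareness structures

Fix $n\ge1$ agents and a countably infinite set $\Phi$ of primitive propositions. For $\Psi\subseteq\Phi$, the language $\mathcal L_n^X(\Psi)$ is built from $\top$ and $\Psi$ using $\neg$, $\wedge$, and $X_1,\dots,X_n$. We write $\Phi_\varphi$ for the set of primitive propositions in $\varphi$.

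An *awareness structure* is a tuple $M=(\Sigma,\pi,\mathcal K_1,\dots,\mathcal K_n,\mathcal A_1,\dots,\mathcal A_n)$. Here $\pi$ assigns truth values to the primitive propositions at each state $s\in\Sigma$, $\mathcal K_i(s)\subseteq\Sigma$, and $\mathcal A_i(s)\subseteq\Phi$. Thus awareness is always generated by primitive propositions. The connectives are classical, and
$$
(M,s)\models X_i\varphi\quad\text{iff}\quad \Phi_\varphi\subseteq\mathcal A_i(s)\text{ and }(M,s')\models\varphi\text{ for all }s'\in\mathcal K_i(s).
$$
A formula is *valid in $M$* if it is true at every state of $M$. It is *valid in a class* if it is valid in every member of the class.

The correspondence $\mathcal K_i$ is

- *reflexive* ($r$) if $s\in\mathcal K_i(s)$ for all $s$;
- *transitive* ($t$) if $s'\in\mathcal K_i(s)$ implies $\mathcal K_i(s')\subseteq\mathcal K_i(s)$;
- *Euclidean* ($e$) if $s'\in\mathcal K_i(s)$ implies $\mathcal K_i(s')\supseteq\mathcal K_i(s)$.

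For $C\subseteq\{r,t,e\}$, let $\mathcal N_n^{C,pg}$ consist of the structures whose correspondences have the properties in $C$. Its subclass $\mathcal N_n^{C,pd}$ consists of those in which *agents know what they are aware of*: $s'\in\mathcal K_i(s)$ implies $\mathcal A_i(s')=\mathcal A_i(s)$. Reflexive Euclidean correspondences are transitive, so we identify $\{r,e\}$ with the partitional case $\{r,t,e\}$. This leaves fourteen classes.

We use three abbreviations:
$$
A_i\varphi:=X_i(\varphi\vee\neg\varphi),\qquad
P_i\varphi:=A_i\varphi\wedge\neg X_i\neg\varphi,\qquad
\varphi\rhd_i\psi:=(X_i\varphi\wedge A_i\psi)\Rightarrow X_i\psi .
$$
So $A_i\varphi$ holds at $s$ iff $\Phi_\varphi\subseteq\mathcal A_i(s)$. The formula $P_i\varphi$ says that $i$ is aware of $\varphi$ and considers it possible. An omitted subscript refers to agent 1.

Validity in $\mathcal N_n^{C,pg}$ reduces to validity in ordinary Kripke structures with the properties in $C$. It suffices to translate $X_i\varphi$ recursively as $K_i\varphi\wedge\bigwedge_{p\in\Phi_\varphi}a_{i,p}$, where $K_i$ is the usual modality and the $a_{i,p}$ are new propositions.

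### 2.2 Axiom systems

A *rule with $k$ variables* has the form $\alpha_1,\dots,\alpha_g\,/\,\beta$, where the formulas contain only $k$ primitive propositions $x_1,\dots,x_k$. Its *instances* arise by applying a substitution $\sigma$ of formulas for these propositions. An *axiom scheme* is a rule with no premises. Rules have no side conditions unless we say so.

A rule is

- *standard* for a class $\mathcal N$ if, for each instance and each $M\in\mathcal N$, validity of the premises in $M$ implies validity of the conclusion in $M$;
- *admissible* for $\mathcal N$ if, for each instance, validity of the premises in $\mathcal N$ implies validity of the conclusion in $\mathcal N$.

Standard rules are admissible, and the two notions coincide for axiom schemes. Every rule of a sound and complete system is admissible, so admissibility is the weakest requirement one can impose.

Our base system $\mathrm{AX}_n^X$ is a variant of that of van Ditmarsch et al. [2013]:

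- **Prop.** All instances of propositional tautologies.
- **N.** $X_i\top$.
- **Conj.** $(X_i\varphi\wedge X_i\psi)\Rightarrow X_i(\varphi\wedge\psi)$.
- **A0.** $X_i\varphi\Rightarrow A_i\varphi$.
- **A1.** $A_i\neg\varphi\Leftrightarrow A_i\varphi$.
- **A2.** $A_i(\varphi\wedge\psi)\Leftrightarrow(A_i\varphi\wedge A_i\psi)$.
- **A3.** $A_iX_j\varphi\Leftrightarrow A_i\varphi$.
- **MP.** From $\varphi$ and $\varphi\Rightarrow\psi$ infer $\psi$.
- **Mon.** From $\varphi\Rightarrow\psi$ infer $\varphi\rhd_i\psi$.

All of these are standard for every class, and Prop can be replaced by finitely many schemes in the usual way. Induction on $\varphi$ gives
$$
\mathrm{AX}_n^X\vdash A_i\varphi\Leftrightarrow\bigwedge_{p\in\Phi_\varphi}A_ip. \tag{1}
$$
Modica and Rustichini use a rule that replaces equivalent formulas with the same primitive propositions. It is derivable from Mon, A0, and (1), so our lower bounds allow it despite its side condition.

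Let $\mathrm{St}_k(\mathcal N)$ be $\mathrm{AX}_n^X$ together with *all* standard rules for $\mathcal N$ with at most $k$ variables. Define $\mathrm{Ad}_k(\mathcal N)$ in the same way using admissible rules.

### 2.3 The HMS model

HMS structures are needed only for Corollary 4.2, and we refer to Section 2.4 of HR for the full definition. Such a structure has a space $S_\Psi$ for each $\Psi\subseteq\Phi$, on which exactly the formulas of $\mathcal L_n^X(\Psi)$ have truth values. Surjective projections lead from richer spaces to poorer ones.

We write the knowledge operator as $X_i$, where HR write $K_i$. The formula $X_i\varphi$ is true at $s$ if $\varphi$ is defined at $s$ and true throughout $\mathcal K_i(s)$. A formula is *weakly valid* if it is nowhere false. Let $\mathcal H_n^r$ be the class of HMS structures satisfying generalized reflexivity. We use the following results of HR.

- **H1** (Theorem 3.2(b)). For each $M\in\mathcal N_n^{r,pg}$ there is $H(M)\in\mathcal H_n^r$ whose weakly valid formulas are exactly the formulas valid in $M$.
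- **H2** (Corollary 3.3(a)). Formulas valid in $\mathcal N_n^{r,pg}$ are weakly valid in $\mathcal H_n^r$.
- **H3** (Lemma C.1). A formula true at a projection of $s$ is true at $s$. Hence weak validity in a structure is the same as truth throughout $S_\Phi$.

We confine the comparison to reflexive structures because empty possibility sets cause a mismatch. The formula $X_i\neg\top\Rightarrow X_ip$ is weakly valid in HMS structures, but fails in an awareness structure wherever $\mathcal K_i(s)=\emptyset$ and $p\notin\mathcal A_i(s)$.

## 3 Eleven Finite Axiomatizations

The expected axioms are the following:

- **T$_X$.** $X_i\varphi\Rightarrow\varphi$.
- **4$_X$.** $X_i\varphi\Rightarrow X_i(A_i\varphi\Rightarrow X_i\varphi)$.
- **5$_X$.** $(A_i\varphi\wedge\neg X_i\varphi)\Rightarrow X_i\neg X_i\varphi$.
- **KA.** $A_i\varphi\Rightarrow X_iA_i\varphi$.

**Theorem 3.1.** *Let $C\subseteq\{r,t,e\}$, and let $\mathcal C$ be the matching subset of $\{\mathrm T_X,4_X,5_X\}$.*

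*(a) $\mathrm{AX}_n^X\cup\mathcal C\cup\{\mathrm{KA}\}$ is sound and complete for $\mathcal N_n^{C,pd}$.*

*(b) If $C$ contains both or neither of $t$ and $e$, then $\mathrm{AX}_n^X\cup\mathcal C$ is sound and complete for $\mathcal N_n^{C,pg}$.*

This covers eleven classes. The unrestricted case of (b) is due to van Ditmarsch et al. The partitional case of (a) is a version of the results of HMS and HR, and Halpern [2001] has several single-agent cases of (a) with $A$ primitive. The proof uses maximal consistent sets over varying languages, as in HMS [2008]. We include the theorem to locate the boundary exactly.

## 4 Transitive Structures

Axiom $4_X$ passes explicit knowledge of $\varphi$ from one state to the next only if the agent is still aware of $\varphi$. Transitivity does more, since it carries information along a path on which the agent cannot express it. The following formulas detect the difference.

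For $m\ge2$, let $d:=p_1\wedge Ap_1$ and
$$
\chi_m:=\bigwedge_{l=1}^{m-1}\big((p_l\wedge\neg d)\Rightarrow Pp_{l+1}\big)\wedge(p_m\Rightarrow d),
\qquad
\theta_m:=X\chi_m\Rightarrow X(Pp_1\Rightarrow Pd).
$$

**Theorem 4.1.** *Let $C$ be $\{t\}$ or $\{r,t\}$, and let $m\ge2$. The formula $\theta_m$ is valid in $\mathcal N_n^{C,pg}$. It is provable in $\mathrm{St}_m(\mathcal N_n^{C,pg})$ but not in $\mathrm{St}_{m-1}(\mathcal N_n^{C,pg})$.*

Thus every additional variable yields new theorems. The proof uses a path with $m$ links, at each of which the agent is aware of a different proposition. A rule with fewer than $m$ variables must miss a link. Cutting that link allows the structure to be made transitive without changing anything the rule can detect.

HR's correspondence leaves out two reflexive classes, $\mathcal N_n^{rte,pg}$ and $\mathcal N_n^{rt,pg}$. For a set $\mathcal S$ of schemes, let $\mathcal H_n^r[\mathcal S]$ consist of the members of $\mathcal H_n^r$ in which all instances of $\mathcal S$ are weakly valid.

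**Corollary 4.2.** *(a) Weak validity in $\mathcal H_n^r[\{4_X,5_X\}]$ coincides with validity in $\mathcal N_n^{rte,pg}$.*

*(b) If the schemes in $\mathcal S$ have boundedly many variables, then weak validity in $\mathcal H_n^r[\mathcal S]$ does not coincide with validity in $\mathcal N_n^{rt,pg}$.*

The restriction to standard rules in Theorem 4.1 matters. Consider these rules:

- **Cut.** From $\delta\rhd_i\gamma$ and $\gamma\rhd_i\varepsilon$ infer $\delta\rhd_i\varepsilon$.
- **Exp.** From $(\delta\wedge\alpha)\rhd_i\beta$ infer $\delta\rhd_i(\alpha\rhd_i\beta)$.

They are admissible because a transitive structure can be extended by a fully aware state with the same possibilities as a given state. In the reflexive case the new state must also consider itself possible, so we mark the old possibilities with a primitive proposition $z$. Put
$$
\delta\rhd_i^z\varepsilon\ :=\ \big(z\Rightarrow(\delta\wedge X_iz)\big)\rhd_i(z\Rightarrow\varepsilon).
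$$
The next three rules have the side condition that $z$ does not occur in $\alpha,\beta,\gamma,\delta$, or $\varepsilon$:

- **Cut$^z$.** From $\delta\rhd_i^z\gamma$ and $\gamma\rhd_i^z\varepsilon$ infer $\delta\rhd_i^z\varepsilon$.
- **Exp$^z$.** From $(\delta\wedge\alpha)\rhd_i^z\beta$ infer $\delta\rhd_i^z(\alpha\rhd_i\beta)$.
- **Elim$^z$.** From $\delta\rhd_i^z\varepsilon$ infer $\delta\rhd_i\varepsilon$.

**Theorem 4.3.** *(a) $\mathrm{AX}_n^X\cup\{\mathrm{Cut},\mathrm{Exp}\}$ is sound and complete for $\mathcal N_n^{t,pg}$.*

*(b) $\mathrm{AX}_n^X\cup\{\mathrm T_X,\mathrm{Cut}^z,\mathrm{Exp}^z,\mathrm{Elim}^z\}$ is sound and complete for $\mathcal N_n^{rt,pg}$.*

So the logic of $\mathcal N_n^{t,pg}$ has a finite schematic axiomatization, but every such axiomatization contains a rule that fails to preserve validity in some structure of the class.

## 5 Euclidean Structures

For Euclidean structures, admissible rules do not suffice.

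**Theorem 5.1.** *For every $k\ge1$ there is a formula $\eta_k$, mentioning only agent 1, that is valid in $\mathcal N_n^{e,pg}$ and not provable in $\mathrm{Ad}_k(\mathcal N_n^{e,pg})$.*

In a Euclidean structure, the states in $\mathcal K_1(s)$ all have the same possibility set, which may be larger than $\mathcal K_1(s)$. Each describes that set in its own vocabulary, and the descriptions must fit together. The formula $\eta_k$ rules out one large family of descriptions that do not fit. We construct a non-Euclidean state $w$ that sees the whole family, and legitimate states $w_j$ that each see all but one member.

The main difficulty is that an admissible rule tells us nothing about a single structure. Given an instance of such a rule, we therefore modify its substitution so that $w_j$ imitates $w$. The modification must keep the premises valid in every Euclidean structure. Since awareness is sensitive to vocabulary, we arrange that it changes the vocabulary of none of the substituted formulas.

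Theorems 3.1, 4.1, and 5.1 immediately give the classification.

**Corollary 5.2.** *For every $n\ge1$, one of the fourteen classes has a finite sound and complete system of schemes and standard rules iff it is not $\mathcal N_n^{t,pg}$, $\mathcal N_n^{rt,pg}$, or $\mathcal N_n^{e,pg}$. The last of these has no finite sound and complete system of schemes and rules without side conditions at all.*

## 6 Conclusion

HR's finite axiomatization of explicit knowledge extends to all their classes in which agents know what they are aware of. Without that assumption, it extends by standard rules exactly when transitivity and the Euclidean property are both present or both absent. In the other three cases there are valid principles that need arbitrarily many variables.

We leave two questions open. We do not know whether the fresh proposition in Theorem 4.3(b) can be avoided. Nor do we know whether rules with fresh propositions can finitely axiomatize $\mathcal N_n^{e,pg}$, since Theorem 5.1 does not cover such rules.

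## A Proofs of Theorems

Each statement is repeated before its proof. We begin with an observation about substitutions.

Given a structure $M$ and a substitution $\sigma$, let $M^\sigma$ have the states and correspondences of $M$. Make $x\in\Phi$ true at $s$ iff $(M,s)\models\sigma(x)$, and make agent $i$ aware of $x$ at $s$ iff $\Phi_{\sigma(x)}\subseteq\mathcal A_i(s)$. Since $\Phi_{\sigma(\gamma)}=\bigcup_{x\in\Phi_\gamma}\Phi_{\sigma(x)}$, induction on $\gamma$ gives
$$
(M^\sigma,s)\models\gamma\quad\text{iff}\quad(M,s)\models\sigma(\gamma). \tag{2}
$$
In particular, validity in $\mathcal N_n^{C,pg}$ is closed under substitution.

### A.1 The eleven classes

Fix a system containing $\mathrm{AX}_n^X$. A set of formulas is *consistent* if no finite conjunction of its members has a provable negation. A *$\Psi$-theory* is a maximal consistent subset of $\mathcal L_n^X(\Psi)$, and a *theory* is a $\Psi$-theory for some $\Psi$. Every consistent subset of $\mathcal L_n^X(\Psi)$ extends to a $\Psi$-theory.

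For a theory $\Gamma$, put
$$
V_i(\Gamma)=\{p:A_ip\in\Gamma\},\qquad \Gamma/X_i=\{\varphi:X_i\varphi\in\Gamma\}.
$$
By (1), $A_i\varphi\in\Gamma$ iff $\Phi_\varphi\subseteq V_i(\Gamma)$. The set $\Gamma/X_i$ lies in $\mathcal L_n^X(V_i(\Gamma))$ by A0, contains $\top$ by N, and is closed under conjunction by Conj. Let $\mathrm{Succ}_i(\Gamma)$ be the set of $V_i(\Gamma)$-theories containing $\Gamma/X_i$.

**Lemma A.1.** *If $A_i\beta\in\Gamma$ and $X_i\beta\notin\Gamma$, then some member of $\mathrm{Succ}_i(\Gamma)$ contains $\neg\beta$.*

**Proof.** Otherwise $(\Gamma/X_i)\cup\{\neg\beta\}$ is inconsistent, so $\alpha\Rightarrow\beta$ is provable for some $\alpha\in\Gamma/X_i$. By Mon, $\alpha\rhd_i\beta\in\Gamma$. Hence $X_i\beta\in\Gamma$, a contradiction. ∎

**Lemma A.2.** *Suppose each state $s$ in a set $\Sigma$ is labeled by a theory $\Gamma_s$, and that correspondences $\mathcal K_i$ on $\Sigma$ satisfy:*

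*(L1) if $s'\in\mathcal K_i(s)$, then $\Gamma_s/X_i\subseteq\Gamma_{s'}$;*

*(L2) if $A_i\beta\in\Gamma_s$ and $X_i\beta\notin\Gamma_s$, then $\neg\beta\in\Gamma_{s'}$ for some $s'\in\mathcal K_i(s)$.*

*Make $p$ true at $s$ iff $p\in\Gamma_s$, and set $\mathcal A_i(s)=V_i(\Gamma_s)$. Then every member of $\Gamma_s$ is true at $s$.*

**Proof.** We show by induction that a formula in the language of $\Gamma_s$ is true at $s$ iff it belongs to $\Gamma_s$. Only the case $X_i\beta$ needs an argument. If $X_i\beta\in\Gamma_s$, then $\Phi_\beta\subseteq\mathcal A_i(s)$ by A0, and $\beta$ holds throughout $\mathcal K_i(s)$ by (L1). If $X_i\beta\notin\Gamma_s$, then either $\Phi_\beta\not\subseteq\mathcal A_i(s)$, or (L2) gives a state in $\mathcal K_i(s)$ where $\beta$ fails. ∎

**Theorem 3.1.** *Let $C\subseteq\{r,t,e\}$, and let $\mathcal C$ be the matching subset of $\{\mathrm T_X,4_X,5_X\}$. (a) $\mathrm{AX}_n^X\cup\mathcal C\cup\{\mathrm{KA}\}$ is sound and complete for $\mathcal N_n^{C,pd}$. (b) If $C$ contains both or neither of $t$ and $e$, then $\mathrm{AX}_n^X\cup\mathcal C$ is sound and complete for $\mathcal N_n^{C,pg}$.*

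**Proof.** Soundness follows directly from the definitions. For completeness, we construct structures of the required class that satisfy (L1) and (L2) and have every theory as a label. We use two facts about theories with $\Gamma/X_i\subseteq\Delta$.

- (F4) Given $4_X$: if $X_i\varphi\in\Gamma$ and $A_i\varphi\in\Delta$, then $X_i\varphi\in\Delta$.
- (F5) Given $5_X$: if $X_i\varphi\in\Delta$ and $A_i\varphi\in\Gamma$, then $X_i\varphi\in\Gamma$.

The first holds because $(A_i\varphi\Rightarrow X_i\varphi)\in\Gamma/X_i$. The second holds because otherwise $\neg X_i\varphi\in\Gamma/X_i$.

For (a), take the theories as states and set
$$
\mathcal K_i(\Gamma)=\{\Delta:\Gamma/X_i\subseteq\Delta\text{ and }V_i(\Delta)=V_i(\Gamma)\}.
$$
Then (L1) holds and agents know what they are aware of. If $\Delta\in\mathrm{Succ}_i(\Gamma)$, then $V_i(\Delta)\subseteq V_i(\Gamma)$ by the choice of language, and KA gives the reverse inclusion. So Lemma A.1 gives (L2).

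Axiom $\mathrm T_X$ gives reflexivity. For $\Delta\in\mathcal K_i(\Gamma)$, (F4) gives $\Gamma/X_i\subseteq\Delta/X_i$, and hence transitivity. Likewise (F5) gives $\Delta/X_i\subseteq\Gamma/X_i$, and hence the Euclidean property.

For (b) with $t,e\notin C$, use the same construction without the condition $V_i(\Delta)=V_i(\Gamma)$.

For (b) with $t,e\in C$, take as states the sequences $(\Gamma_0,i_1,\Gamma_1,\dots,i_l,\Gamma_l)$, $l\ge0$, in which consecutive agents differ and $\Gamma_j\in\mathrm{Succ}_{i_j}(\Gamma_{j-1})$. Label each sequence by its last theory. If the last agent in $s$ is $i$, let $s^i$ be $s$ without its last two entries. Otherwise let $s^i=s$. Let $\mathcal K_i(s)$ consist of the extensions $(s^i,i,\Delta)$, together with $s^i$ itself if $r\in C$.

Every $u\in\mathcal K_i(s)$ has $u^i=s^i$, and so $\mathcal K_i(u)=\mathcal K_i(s)$. Thus $\mathcal K_i$ is transitive and Euclidean, and it is reflexive if $r\in C$.

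When $s=s^i$, condition (L1) holds by construction (using $\mathrm T_X$ if $r\in C$), and (L2) holds by Lemma A.1. Otherwise $\Gamma_s\in\mathrm{Succ}_i(\Gamma_{s^i})$. In that case $A_i\beta\in\Gamma_s$ implies $A_i\beta\in\Gamma_{s^i}$, and then (F4) and (F5) show that $X_i\beta\in\Gamma_s$ iff $X_i\beta\in\Gamma_{s^i}$. Hence (L1) and (L2) for $s$ follow from the same conditions for $s^i$. ∎

### A.2 The transitive lower bound

**Theorem 4.1.** *Let $C$ be $\{t\}$ or $\{r,t\}$, and let $m\ge2$. The formula $\theta_m$ is valid in $\mathcal N_n^{C,pg}$. It is provable in $\mathrm{St}_m(\mathcal N_n^{C,pg})$ but not in $\mathrm{St}_{m-1}(\mathcal N_n^{C,pg})$.*

**Proof.** Suppose that $X\chi_m$ holds at a state $s$ of a transitive structure, and that $Pp_1$ holds at $u\in\mathcal K_1(s)$. Then $\chi_m$ holds throughout $\mathcal K_1(u)$. Suppose that no state of $\mathcal K_1(u)$ satisfies $d$. By transitivity and induction on $l$, the set $\mathcal K_1(u)$ contains a state satisfying $p_l$ for each $l\le m$. For $l=m$ that state satisfies $d$, a contradiction. So $Pd$ holds at $u$. Since $p_1\in\mathcal A_1(s)$, this proves that $\theta_m$ is valid. By (2), it is an axiom scheme of $\mathrm{St}_m(\mathcal N_n^{C,pg})$.

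For the lower bound, define a reflexive structure $G_m$ in which all agents have the same $\mathcal K$ and $\mathcal A$.

| State | True propositions | $\mathcal A$ | $\mathcal K$ |
|---|---|---|---|
| $w$ | none | $\Phi$ | all states |
| $v_0$ | none | $\{p_1\}$ | $\{v_0,v_1,b\}$ |
| $v_l$ for $0<l<m$ | $p_l$ | $\{p_{l+1}\}$ | $\{v_l,v_{l+1},b\}$ |
| $v_m$ | $p_1,p_m$ | $\{p_1\}$ | $\{v_m,b\}$ |
| $b$ | none | $\emptyset$ | $\{b\}$ |

The formula $d$ holds only at $v_m$, and $\chi_m$ holds everywhere. At $v_0$ we have $Pp_1\wedge\neg Pd$. Hence $\theta_m$ fails at $w$.

*Claim.* Let $k<m$, let $x_1,\dots,x_k\in\Phi$, and let $\sigma$ be a substitution. There is $G'\in\mathcal N_n^{rt,pg}$ with the same states as $G_m$ such that, for all $s$ and all $\gamma\in\mathcal L_n^X(\{x_1,\dots,x_k\})$,
$$
(G',s)\models\gamma\quad\text{iff}\quad(G_m,s)\models\sigma(\gamma).
$$

Since $k<m$, there is $h\in\{1,\dots,m\}$ such that none of the sets $\Phi_{\sigma(x_a)}$ equals $\{p_h\}$. Obtain $G'$ from $G_m^\sigma$ by replacing each $\mathcal K(v_l)$ with
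$$
\mathcal K'(v_l)=
\begin{cases}
\{v_l,\dots,v_{h-1},b\}&\text{if }l<h,\\
\{v_l,\dots,v_m,b\}&\text{if }l\ge h.
\end{cases}
$$
The result is reflexive and transitive.

We argue by induction on $\gamma$, as for (2). The only new case is that of $X_i\gamma'$ at $v_l$, where $l<m$ and $\psi=\sigma(\gamma')$ has $\Phi_\psi\subseteq\{p_{l+1}\}$. By the induction hypothesis, it suffices to show that, in $G_m$, the formula $\psi$ holds throughout $\mathcal K(v_l)$ iff it holds throughout $\mathcal K'(v_l)$. All possibility sets in $G_m$ are nonempty, so a formula without primitive propositions has the same truth value at every state.

If $l=h-1$, then $\Phi_\psi$ is a union of sets $\Phi_{\sigma(x_a)}$ contained in $\{p_h\}$. By the choice of $h$ it is empty, so $\psi$ has a constant truth value.

If $l\ne h-1$, then $\mathcal K(v_l)\subseteq\mathcal K'(v_l)$. Each added state is some $v_{l'}$ with $l'\ge l+2$ and $(l,l')\ne(0,m)$. At such a state, as at $b$, the proposition $p_{l+1}$ is false and no agent is aware of it. The state therefore agrees with $b$ on $\mathcal L_n^X(\{p_{l+1}\})$. Since $b\in\mathcal K(v_l)$, this proves the claim.

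Now take a standard rule for $\mathcal N_n^{C,pg}$ with fewer than $m$ variables, and an instance, given by $\sigma$, whose premises are valid in $G_m$. By the claim, the premises of the rule itself are valid in $G'$. As $G'\in\mathcal N_n^{C,pg}$, its conclusion is valid in $G'$. By the claim again, the conclusion of the instance is valid in $G_m$.

The axioms and rules of $\mathrm{AX}_n^X$ also preserve validity in $G_m$. So every theorem of $\mathrm{St}_{m-1}(\mathcal N_n^{C,pg})$ is valid in $G_m$, and $\theta_m$ is not a theorem. ∎

**Corollary 4.2.** *(a) Weak validity in $\mathcal H_n^r[\{4_X,5_X\}]$ coincides with validity in $\mathcal N_n^{rte,pg}$. (b) If the schemes in $\mathcal S$ have boundedly many variables, then weak validity in $\mathcal H_n^r[\mathcal S]$ does not coincide with validity in $\mathcal N_n^{rt,pg}$.*

**Proof.** (a) If $\varphi$ fails in $M\in\mathcal N_n^{rte,pg}$, then by H1 the structure $H(M)$ belongs to $\mathcal H_n^r[\{4_X,5_X\}]$ and refutes $\varphi$.

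Conversely, a valid formula is provable in the system of Theorem 3.1(b). Fix $H\in\mathcal H_n^r[\{4_X,5_X\}]$. The axioms are weakly valid in $H$, by H2 or by assumption, and MP preserves weak validity by H3. For Mon, suppose that $\varphi\Rightarrow\psi$ is weakly valid in $H$ and that $X_i\varphi\wedge A_i\psi$ holds at $s\in S_\Phi$. At each state of $\mathcal K_i(s)$, $\varphi$ is true and $\psi$ is defined, so $\psi$ is true. Thus $X_i\psi$ holds at $s$.

(b) Suppose the two notions coincide, and choose $m\ge2$ larger than the bound. The schemes in $\mathcal S$ are then valid in $\mathcal N_n^{rt,pg}$. By the preceding proof, all their instances are valid in $G_m$. So $H(G_m)\in\mathcal H_n^r[\mathcal S]$. But $H(G_m)$ refutes the valid formula $\theta_m$, a contradiction. ∎

### A.3 Finite systems for the transitive classes

**Theorem 4.3.** *(a) $\mathrm{AX}_n^X\cup\{\mathrm{Cut},\mathrm{Exp}\}$ is sound and complete for $\mathcal N_n^{t,pg}$. (b) $\mathrm{AX}_n^X\cup\{\mathrm T_X,\mathrm{Cut}^z,\mathrm{Exp}^z,\mathrm{Elim}^z\}$ is sound and complete for $\mathcal N_n^{rt,pg}$.*

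**Proof.** We treat both parts together. Let $\mathcal N$ be the class in question. Let $\delta\succ_i\varepsilon$ denote $\delta\rhd_i\varepsilon$ in case (a) and $\delta\rhd_i^z\varepsilon$ in case (b), where $z$ does not occur in $\delta$ or $\varepsilon$.

*Soundness.* We claim that $\delta\succ_i\varepsilon$ is valid in $\mathcal N$ iff the following condition holds:

$(*)$ For all $M\in\mathcal N$ and all $s$, if $\delta$ holds throughout $\mathcal K_i(s)$, then so does $\varepsilon$.

Assume $(*)$. Case (a) is immediate. In case (b), suppose that $z\Rightarrow(\delta\wedge X_iz)$ holds throughout $\mathcal K_i(s)$, and let $u\in\mathcal K_i(s)$ satisfy $z$. Then $z$ holds throughout $\mathcal K_i(u)\subseteq\mathcal K_i(s)$, and hence so does $\delta$. By $(*)$ and reflexivity, $\varepsilon$ holds at $u$. Thus $\delta\succ_i\varepsilon$ is valid.

Conversely, suppose that $(*)$ fails at a state $s$ of $M$. In case (a), add a new state $s^+$ with $\mathcal K_j(s^+)=\mathcal K_j(s)$ and $\mathcal A_j(s^+)=\Phi$ for all $j$. The structure remains transitive, truth at the old states is unchanged, and $\delta\succ_i\varepsilon$ fails at $s^+$.

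In case (b), first make $z$ true exactly on $\mathcal K_i(s)$, and make $i$ aware of $z$ everywhere. This does not affect $\delta$ or $\varepsilon$, and by transitivity $X_iz$ now holds throughout $\mathcal K_i(s)$. Add $s^+$ as before, but with $z$ false there and $\mathcal K_j(s^+)=\mathcal K_j(s)\cup\{s^+\}$. The structure is reflexive and transitive, and $\delta\succ_i\varepsilon$ fails at $s^+$. This proves the claim.

The claim shows at once that Cut, Cut$^z$, and Elim$^z$ preserve validity. For Exp and Exp$^z$, assume $(*)$ for the pair $\delta\wedge\alpha$ and $\beta$. Suppose that $\delta$ holds throughout $\mathcal K_i(s)$, and let $u\in\mathcal K_i(s)$ satisfy $X_i\alpha\wedge A_i\beta$. By transitivity, $\delta\wedge\alpha$ holds throughout $\mathcal K_i(u)$. Hence so does $\beta$, and $X_i\beta$ holds at $u$. This is $(*)$ for the pair $\delta$ and $\alpha\rhd_i\beta$.

*Completeness.* Let $\varphi$ be consistent, put $\Psi=\Phi_\varphi$, and fix $z\notin\Psi$. For $\delta,\varepsilon\in\mathcal L_n^X(\Psi)$, write $\delta\vdash_i\varepsilon$ if $\delta\succ_i\varepsilon$ is provable. This relation has the following properties.

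1. If $\delta\Rightarrow\varepsilon$ is provable, then $\delta\vdash_i\varepsilon$. This follows from Prop and Mon.
2. If $\delta\vdash_i\varepsilon$ and $\delta\vdash_i\varepsilon'$, then $\delta\vdash_i\varepsilon\wedge\varepsilon'$. This follows from equation (1) and Conj. In case (b) we also apply Mon to the implication from $(z\Rightarrow\varepsilon)\wedge(z\Rightarrow\varepsilon')$ to $z\Rightarrow(\varepsilon\wedge\varepsilon')$.
3. The relation is transitive, by Cut or Cut$^z$.
4. If $\delta\wedge\alpha\vdash_i\beta$, then $\delta\vdash_i(\alpha\rhd_i\beta)$, by Exp or Exp$^z$.
5. If $\alpha\vdash_i\beta$, then $\alpha\rhd_i\beta$ is provable, by definition or by Elim$^z$.

For $D\subseteq\mathcal L_n^X(\Psi)$, let $\mathrm{Cn}_i(D)$ consist of the $\varepsilon$ such that $\delta\vdash_i\varepsilon$ for some nonempty finite conjunction $\delta$ of members of $D$. In particular, $\mathrm{Cn}_i(\emptyset)=\emptyset$. By properties 1–3, $\mathrm{Cn}_i(D)$ contains $D$ and is closed under conjunction and under provable implication within $\mathcal L_n^X(\Psi)$.

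Take as states the tuples $s=(\Gamma,D_1,\dots,D_n)$, where $\Gamma$ is a $\Psi$-theory and $\mathrm{Cn}_i(D_i)\subseteq\Gamma$ for every $i$. Label $s$ by $\Gamma$. Let $\mathcal K_i(s)$ consist of the states $(\Gamma',D_1',\dots,D_n')$ with
$$
D_i'\supseteq D_i\cup(\Gamma/X_i),
$$
together with $s$ itself in case (b). This correspondence is transitive, and it is reflexive in case (b). Condition (L1) follows from $D_i'\subseteq\Gamma'$ and, in case (b), from $\mathrm T_X$.

For (L2), let $A_i\beta\in\Gamma$ and $X_i\beta\notin\Gamma$. Put $D=D_i\cup(\Gamma/X_i)$, and suppose that $\beta\in\mathrm{Cn}_i(D)$. Then there is $\alpha\in\Gamma/X_i$ such that either $\alpha\vdash_i\beta$, or $\delta\wedge\alpha\vdash_i\beta$ for a nonempty conjunction $\delta$ of members of $D_i$. By property 5 or property 4, respectively, $\alpha\rhd_i\beta\in\Gamma$. Hence $X_i\beta\in\Gamma$, a contradiction.

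Thus $\beta\notin\mathrm{Cn}_i(D)$. Since $\top\in D$, the closure properties show that $\mathrm{Cn}_i(D)\cup\{\neg\beta\}$ is consistent. Extend it to a $\Psi$-theory $\Gamma'$, and take $D_i'=D$ and $D_j'=\emptyset$ for $j\ne i$. This is the state required by (L2).

By Lemma A.2, $\varphi$ is true at $(\Gamma,\emptyset,\dots,\emptyset)$ for any $\Psi$-theory $\Gamma$ containing it. ∎

### A.4 The Euclidean lower bound

**Theorem 5.1.** *For every $k\ge1$ there is a formula $\eta_k$, mentioning only agent 1, that is valid in $\mathcal N_n^{e,pg}$ and not provable in $\mathrm{Ad}_k(\mathcal N_n^{e,pg})$.*

The proof occupies the rest of the appendix. Throughout, "valid" means valid in $\mathcal N_n^{e,pg}$ unless a structure is named.

**The formula.** Let $J=\{0,1\}^{2k+1}$, so that $|J|>4^k+k$. Let $Q$ consist of the primitive propositions $c_1,\dots,c_{2k+1}$ and $q_j$ for $j\in J$. Write $[j]$ for the conjunction of literals saying that the truth values of the $c$'s spell $j$. Define
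$$
\kappa_j:=\neg\Big([j]\wedge\bigwedge_{l\in J\setminus\{j\}}q_l\Big),
\qquad
\eta_k:=\neg\Big(PP\big(\textstyle\bigwedge_{j\in J}q_j\big)\wedge\bigwedge_{j\in J}PX\kappa_j\Big).
$$

In a Euclidean structure, any two states $u,u'\in\mathcal K_1(s)$ consider each other possible, so $\mathcal K_1(u)=\mathcal K_1(u')$. If $\eta_k$ failed at $s$, this common set would contain a state satisfying all the $q_j$ and all the $\kappa_j$. That state satisfies some $[j]$ and so violates $\kappa_j$, a contradiction. Hence $\eta_k$ is valid.

**The structures.** For a nonempty set $R$ of pairs $(Y,D)$ of subsets of $Q$, let $M(R)$ be the structure with state set $R$ in which

- exactly the propositions in $Y$ are true at $(Y,D)$;
- $\mathcal A_i(Y,D)=D$ and $\mathcal K_i(Y,D)=R$ for every agent $i$.

For $B\subseteq Q$, write $(Y,D)|B=(Y\cap B,D\cap B)$ and $R|B=\{s|B:s\in R\}$. Induction on formulas gives the following fact.

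**(Res)** If $R|B=R'|B$ and $s|B=s'|B$, then $(M(R),s)$ and $(M(R'),s')$ agree on $\mathcal L_n^X(B)$.

Put $B_j=Q\setminus\{q_j\}=\Phi_{\kappa_j}$ and $B_*=\{q_j:j\in J\}$. Let $\mathcal B$ consist of all subsets of $B_*$ and all subsets of the sets $B_j$. Each $B_j$ is maximal in $\mathcal B$, so $\mathcal B\setminus\{B_j\}$ is closed under subsets. Write $o_B=(\emptyset,B)$ and, identifying $Y\subseteq Q$ with a truth assignment, define
$$
R_j=\{o_B:B\in\mathcal B\setminus\{B_j\}\}\ \cup\ \{(Y,\emptyset):Y\text{ satisfies }\kappa_l\text{ for all }l\ne j\}.
$$

**Lemma A.3.** *For $B\in\mathcal B$, the state $o_B$ satisfies the same formulas of $\mathcal L_n^X(Q)$ in all the structures $M(R_j)$ that contain it.*

**Proof.** Let $j\ne l$ and $B\in\mathcal B\setminus\{B_j,B_l\}$. We first show that $R_j|B\subseteq R_l|B$. A state $o_D\in R_j$ has the same restriction to $B$ as $o_{D\cap B}$, which belongs to $R_l$.

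Now let $(Y,\emptyset)\in R_j\setminus R_l$. Then $Y$ violates $\kappa_j$, so its $c$'s spell $j$. An assignment can violate only the $\kappa$ whose index it spells. We change $Y$ outside $B$ as follows.

- If $B\subseteq B_*$, reset the $c$'s to spell $l$. The result violates at most $\kappa_l$.
- If $q_{j'}\notin B$ for some $j'\ne j$, make $q_{j'}$ false. The result satisfies all the $\kappa$'s.
- If neither case applies, then $B$ is a proper subset of $B_j$ that omits some $c_a$. Flip $c_a$ and make $q_j$ false. The result spells an index other than $j$ and has $q_j$ false, so it satisfies all the $\kappa$'s.

In each case we obtain a member of $R_l$ with the same restriction to $B$. By symmetry, $R_j|B=R_l|B$.

Every formula is a Boolean combination of $\top$, primitive propositions, and formulas $X_i\psi$. At $o_B$ the primitive propositions are false, as is $X_i\psi$ when $\Phi_\psi\not\subseteq B$. The remaining formulas $X_i\psi$ are covered by (Res). ∎

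We may therefore write $o_B\models\psi$, for $\psi\in\mathcal L_n^X(Q)$, without naming a structure.

Let $W_j$ be $M(R_j)$ with an additional state $w_j$, at which every agent considers possible exactly the states $o_B$ of $R_j$. This structure is Euclidean. Let $W$ be the disjoint union of all the $M(R_j)$ with an additional state $w$, at which every agent considers possible all copies of all the $o_B$. At $w$ and at each $w_j$, all propositions in $Q$ are true and every agent has awareness set $Q$. For $\psi\in\mathcal L_n^X(Q)$ we have
$$
\begin{aligned}
(W,w)\models X_i\psi&\quad\text{iff}\quad o_B\models\psi\text{ for all }B\in\mathcal B,\\
(W_j,w_j)\models X_i\psi&\quad\text{iff}\quad o_B\models\psi\text{ for all }B\in\mathcal B\setminus\{B_j\}.
\end{aligned}
\tag{3}
$$

If $l\ne j$, every state of $R_l$ satisfies $\kappa_j$, so $o_{B_j}\models X\kappa_j$. Also, $R_l$ contains the assignment that spells $l$ and makes all the $q$'s true, so $o_{B_*}\models P\bigwedge_jq_j$. Hence $\eta_k$ is false at $w$.

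**Closure under admissible rules.** Call a formula of $\mathcal L_n^X(Q)$ *good* if it is valid and is also true at $(W,w)$.

**Lemma A.4.** *Let $\alpha_1,\dots,\alpha_g\,/\,\beta$ be an admissible rule for $\mathcal N_n^{e,pg}$ with at most $k$ variables, and let $\sigma$ map its variables into $\mathcal L_n^X(Q)$. If $\sigma(\alpha_1),\dots,\sigma(\alpha_g)$ are good, then so is $\sigma(\beta)$.*

**Proof.** By admissibility $\sigma(\beta)$ is valid. It remains to show that it is true at $w$. Write $\psi_a=\sigma(x_a)$ for each variable $x_a$ of the rule.

*Step 1: choosing $j$.* For each $a$ with $\Phi_{\psi_a}\ne Q$, fix $y_a\in Q\setminus\Phi_{\psi_a}$. The *profile* of $j\in J$ records, for each $a$, whether $o_{B_j}\models\psi_a$ and whether $\Phi_{\psi_a}\subseteq B_j$. There are at most $4^k$ profiles, so at most $4^k$ indices have a profile shared with no other index. At most $k$ indices $j$ have $q_j$ among the $y_a$. Since $|J|>4^k+k$, we can fix $j$ such that $q_j$ is none of the $y_a$ and some $j'\ne j$ has the same profile as $j$. Fix also $l\in J\setminus\{j,j'\}$.

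This choice has two consequences.

**(A)** *For every formula $\gamma$ in the variables of the rule, $\sigma(X_i\gamma)$ has the same truth value at $w$ and at $w_j$.*

In $M(R_l)^\sigma$, the states $o_{B_j}$ and $o_{B_{j'}}$ have the same possibility sets. They also agree on the truth of the variables of the rule and on awareness of them. So they agree on $\gamma$. By (2), $o_{B_j}\models\sigma(\gamma)$ iff $o_{B_{j'}}\models\sigma(\gamma)$. Now apply (3).

**(B)** *If $\Phi_{\psi_a}\ne Q$, then $\psi_a$ has the same truth value at $w$ and at $w_j$.*

The states $w$ and $w_j$ agree on the propositions in $Q$, so it suffices to consider formulas $X_i\psi$ with $\Phi_\psi\subseteq Q\setminus\{y_a\}$. Since $y_a\ne q_j$, the set $D=B_j\setminus\{y_a\}$ is a proper subset of $B_j$. The states $o_D$ and $o_{B_j}$ both belong to $R_l$ and have the same restriction to $Q\setminus\{y_a\}$. By (Res) they agree on $\psi$. Again apply (3).

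*Step 2: a new substitution.* Let $\zeta$ be the conjunction of

- the formula $q_j\wedge\bigwedge_{i=1}^nX_i\neg q_j$, and
- for each subformula $\gamma$ of the rule, whichever of $\sigma(\gamma)$ and $\neg\sigma(\gamma)$ is true at $w_j$.

Then $\zeta\in\mathcal L_n^X(Q)$, and $\zeta$ is true at $w_j$. In a Euclidean structure, $u\in\mathcal K_i(s)$ implies $u\in\mathcal K_i(u)$, so $u$ cannot satisfy $q_j\wedge X_i\neg q_j$. Thus, in every Euclidean structure,
$$
\zeta\text{ is false throughout every set }\mathcal K_i(s). \tag{4}
$$

Define a substitution $\tau$ by
$$
\tau(x_a)=
\begin{cases}
\psi_a&\text{if }\psi_a\text{ has the same truth value at }w\text{ and }w_j,\\
\psi_a\Leftrightarrow\neg\zeta&\text{otherwise.}
\end{cases}
$$
By (B), the second case occurs only if $\Phi_{\psi_a}=Q$. Hence, for every subformula $\gamma$ of the rule,
$$
\Phi_{\tau(\gamma)}=\Phi_{\sigma(\gamma)}. \tag{5}
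$$

*Step 3: the effect of $\tau$.* We claim that the following hold for every $M\in\mathcal N_n^{e,pg}$, every state $s$, and every subformula $\gamma$ of the rule.

(i) If $\zeta$ is false at $s$, then $(M,s)\models\tau(\gamma)$ iff $(M,s)\models\sigma(\gamma)$.

(ii) If $\zeta$ is true at $s$, then $(M,s)\models\tau(\gamma)$ iff $(W,w)\models\sigma(\gamma)$.

We use induction on $\gamma$. For a variable $x_a$, part (i) is immediate. If $\zeta$ holds at $s$, then $\psi_a$ has the same value at $s$ as at $w_j$. The formula $\tau(x_a)$ reverses this value exactly when it differs from the value at $w$, which gives (ii). The cases of $\top$, negation, and conjunction are immediate.

Let $\gamma=X_i\gamma'$. By (4) and part (i) for $\gamma'$, the formulas $\tau(\gamma')$ and $\sigma(\gamma')$ agree throughout $\mathcal K_i(s)$. By (5), they have the same primitive propositions. So $\tau(\gamma)$ and $\sigma(\gamma)$ agree at $s$, whether or not $\zeta$ holds there. This proves (i). If $\zeta$ holds at $s$, their common value is the value of $\sigma(\gamma)$ at $w_j$. By (A), that is also its value at $w$. This proves (ii).

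*Step 4: applying the rule.* For each premise $\alpha$, the formula $\sigma(\alpha)$ is valid and true at $w$. By (i) and (ii), $\tau(\alpha)$ is therefore true at every state of every Euclidean structure. By admissibility, $\tau(\beta)$ is valid. In particular it is true at $(W_j,w_j)$, where $\zeta$ holds. By (ii), $\sigma(\beta)$ is true at $w$. ∎

**Completion of the proof.** Suppose that $\eta_k$ has a proof in $\mathrm{Ad}_k(\mathcal N_n^{e,pg})$. Replace every primitive proposition outside $Q$ by $\top$ throughout the proof. Instances of axioms and rules remain instances, so the result is a proof of $\eta_k$ inside $\mathcal L_n^X(Q)$.

Every state of $W$ other than $w$ lies in one of the Euclidean structures $M(R_j)$ and satisfies the same formulas there. So a formula of $\mathcal L_n^X(Q)$ is good iff it is valid in $\mathcal N_n^{e,pg}\cup\{W\}$. The axioms and rules of $\mathrm{AX}_n^X$ are standard for every class, so they preserve goodness. The remaining rules, including those without premises, do so by Lemma A.4. Hence $\eta_k$ is good. This contradicts the fact that $\eta_k$ is false at $w$. ∎
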